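\documentclass[11pt,amsmath,amssymb,aps,nofootinbib]{revtex4-1}
\usepackage{geometry}
\usepackage{stmaryrd}
\usepackage{amsthm}
\usepackage{hyperref}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\newcommand{\ldb}{\llbracket}
\newcommand{\rdb}{\rrbracket}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\bE}{\overline{\mathbb{E}}}
\newcommand{\bP}{\overline{P}}
\newcommand{\bPhi}{\overline{\Phi}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Diffusion of conserved charges in many-body systems\\ with random local interactions at large $N$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
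We prove two-sided diffusive bounds on charge transport under time-independent Hamiltonians with Haar random local interactions and a continuous symmetry.
The local dimension $N$ is sent to infinity first, and each interaction has the same bounded spectrum in all of its symmetry sectors.
We first show that the charged degrees of freedom evolve exactly as under a mixture of random unitary circuits whose layouts are \emph{heaps}.
This gives a diffusive upper bound on every interaction graph.
We then prove a matching lower bound on graphs of bounded degree, for spectra with bounded Cauchy transform, such as the semicircle.
The bounds require no weak coupling, hold at every nonzero temperature, and are uniform in the system size and the symmetry group.
On a $d$-dimensional torus of side $L$, the mean square displacement of charge lies between two constant multiples of $t$, from a microscopic time up to a time of order $L^2$.
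We do not prove that its ratio to $t$ converges, and we do not treat energy transport.
\end{abstract}

\maketitle

\section{Introduction}

Does a conserved charge diffuse in a closed quantum system whose Hamiltonian is generic and local?
If the interactions are redrawn at every time step, the averaged dynamics is a Markov chain and diffusion follows at once.
If they are drawn only once, energy is conserved, the system meets the same disorder again and again, and there is no evident source of Markovian behavior.

Morampudi and Laumann \cite{ML} showed that static random local interactions become \emph{heap free} when the local dimension $N$ is large.
They proposed this as a route to Hamiltonian versions of the results known for random circuits, and they asked about diffusion and about the role of symmetry.
In this paper, we add a continuous symmetry to their ensemble and prove that its charge spreads diffusively.

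Each site $x$ of a finite set $\Lambda$ carries the Hilbert space $\fh\otimes\mathbb{C}^N$.
The factor $\fh$, which we call the spin, has fixed finite dimension and carries a unitary representation of a compact Lie group $\Gamma$.
The qudit $\mathbb{C}^N$ is neutral.
The charge $\sigma$ is the traceless part of a nonscalar Hermitian generator of the representation, scaled so that $\tr\sigma^2=1$.
Here and below $\tr$ is the normalized trace.
The basic example is a spin $1/2$ with $\Gamma=U(1)$ or $SU(2)$ and $\sigma=\sigma^z$.

The Hamiltonian is a finite sum of interactions, each acting on a set $\partial i\subset\Lambda$.
Decompose the spins in $\partial i$ into irreducible representations, $\fh^{\otimes\partial i}=\bigoplus_\alpha V_\alpha\otimes\mathbb{C}^{d_\alpha}$, and put
\begin{equation}\label{eq:model}
H=\sum_i O^i,\qquad O^i=\bigoplus_\alpha \mathbb{I}_{V_\alpha}\otimes U^i_\alpha\lambda^i_\alpha U^{i\dagger}_\alpha .
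\end{equation}
The $U^i_\alpha$ are independent Haar unitaries of size $d_\alpha N^{|\partial i|}$.
The $\lambda^i_\alpha$ are diagonal with entries in $[-1,1]$, which sets the unit of energy.
We assume throughout that the eigenvalue distribution of $\lambda^i_\alpha$ converges, as $N\to\infty$, to a law $\mu_i$ \emph{which does not depend on the sector $\alpha$}.
Without the spins, this is the ensemble of Ref.~\cite{ML}.

Let $\ldb\cdots\rdb$ be the disorder average of $\tr(\cdots)$, and let $\sigma_x(t)=e^{\mathrm{i}tH}\sigma_xe^{-\mathrm{i}tH}$.
Our object of study is the charge correlator at inverse temperature $0\le\beta<\infty$,
\begin{equation}\label{eq:P}
P_t(x,y)=\lim_{N\to\infty}\frac{\ldb e^{-\beta H/2}\sigma_x(t)\,e^{-\beta H/2}\sigma_y\rdb}{\ldb e^{-\beta H}\rdb},
\qquad
\bP_T=\frac1T\int_0^\infty e^{-t/T}P_t\,dt .
\end{equation}
We compare these matrices on $\ell^2(\Lambda)$ with the Laplacian of the interaction graph,
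\begin{equation}
\Delta=\sum_i(1-\Pi_i),\qquad \cE(f)=\langle f,\Delta f\rangle ,
\end{equation}
where the projection $\Pi_i$ replaces the values of $f$ on $\partial i$ by their mean.

In Sec.~\ref{sec:circuits} we show that, as $N\to\infty$, the spins evolve exactly as under a circuit of independent symmetric Haar gates.
The layout of the circuit is a random heap, whose law is given by the squared coefficients of the propagator in a natural basis.
This law is correlated, and we do not compute it.
In Sec.~\ref{sec:upper}, a count of the gates gives $1-P_t\le(2t+4\beta^2)\Delta$ for every graph and all spectra.

The main work is the lower bound of Sec.~\ref{sec:lower}.
The difficulty is that the rate at which gates occur depends on the local energy and can be arbitrarily small.
We assume that the graph has bounded degree and that the $\mu_i$ have bounded Cauchy transform.
We then prove
\begin{equation}\label{eq:main}
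\frac1C\,\frac{T\Delta}{1+T\Delta}\;\le\;1-\bP_T\;\le\;12\,\frac{T\Delta}{1+T\Delta}
\qquad\text{for all } T\ge C ,
\end{equation}
where $C$ is finite at every nonzero temperature and independent of the system size.
For the heat kernel $e^{-t\Delta}$, the middle term would equal $T\Delta/(1+T\Delta)$.
In Sec.~\ref{sec:lattice} we deduce, under the same assumptions, that the mean square displacement on a torus of side $L$ is of order $t$, from a microscopic time up to a time of order $L^2$.

Earlier work bears on these results from three directions.

Charge diffusion is well understood in symmetric random circuits \cite{KVH,RPK} and in their Floquet versions at large local dimension \cite{FCDC}.
Our arrangement of a charged spin and a neutral qudit on each site comes from Refs.~\cite{KVH,FCDC}.
These models do not conserve energy.

For static random matrix interactions, dynamical correlators have been computed for a few mutually free terms \cite{BML,Pollock}.
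Both papers leave the analytic treatment of a chain open.
Closest to our work, Chalker and Hahn \cite{CH} derive a classical master equation for the energy in a chain at large $N$, in the limit of vanishing intersite coupling, and find numerically that it is diffusive.
Diffusion constants have also been calculated from the saddle point equations of Sachdev-Ye-Kitaev lattices \cite{GQS,Davison,Guo}.
For some integrable chains, conservation laws give lower bounds \cite{Prosen}.
We know of no published proof of two-sided diffusive bounds for random local Hamiltonians at fixed coupling.

On the mathematical side, heap freeness is also called $\Lambda$- or $\varepsilon$-freeness \cite{Mlot,SW}.
We use its matrix models \cite{ML,CC}, its Fock spaces \cite{BS,CF}, and the combinatorics of heaps \cite{Viennot}.
Other borrowed tools are credited where they appear.

\section{Heaps as random circuits}
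\label{sec:circuits}

\subsection{The heap basis}

We call the labels $i$ colors, and write $i\sim j$ if $\partial i\cap\partial j\neq\emptyset$.
In particular $i\sim i$.
A \emph{heap} $w=i_1\cdots i_k$ is a word in the colors, taken modulo $ij=ji$ for $i\not\sim j$.
Its letters are \emph{pieces}, and $iw$ is obtained by dropping a piece of color $i$ on top of $w$.
One piece is \emph{below} another if it stands to its right in every word for the heap.
The pieces below a piece $p$ form a heap $w_{<p}$.

Pieces of one color which lie directly on one another form a \emph{brick}, whose \emph{length} is their number.
The \emph{shape} of a heap is what remains when the lengths are forgotten.

Let $X_i$ be heap free variables with laws $\mu_i$.
They generate a von Neumann algebra $\cM$ with a faithful trace $\tau$, the graph product of the algebras $L^\infty(\mu_i)$ \cite{CF}.
It acts by left multiplication on $\cF=L^2(\cM,\tau)$.
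We write $\|\cdot\|$ for Hilbert space norms and $\|\cdot\|_\infty$ for operator norms.

Let $\pi^i_0=1,\pi^i_1,\dots$ be the orthonormal polynomials of $\mu_i$.
Replace each brick of $w$, of color $i$ and length $a$, by $\pi^i_a(X_i)$, and call the ordered product $|w\rangle$.
These vectors form an orthonormal basis of $\cF$ \cite{CF}.\footnote{If $\mu_i$ has finite support, only finitely many lengths occur for the color $i$.}
If $w$ has no top piece of color $i$, then
\begin{equation}\label{eq:jacobi}
X_i|i^aw\rangle=\sum_{|a'-a|\le1}\Big(\int u\,\pi^i_a(u)\pi^i_{a'}(u)\,d\mu_i(u)\Big)|i^{a'}w\rangle .
\end{equation}
Thus $X_i$ adds or removes at most one top piece, with real coefficients of modulus at most one.

Within $\cM$ we write $H=\sum_iX_i$ and $Z=\tau(e^{-\beta H})$.
The unit vector $\xi=Z^{-1/2}e^{-\beta H/2}\in\cF$ defines a probability distribution on heaps,
\begin{equation}\label{eq:law}
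p_t(w)=|\langle w|e^{-\mathrm{i}tH}\xi\rangle|^2 .
\end{equation}
We denote averages over $p_t$ by $\EE_t$.
The spins play no part in this definition.

\subsection{Reduction to a mixture of circuits}

For an operator $b$ on the spins, let $\cT_i(b)$ be the average of $UbU^\dagger$ over Haar random unitaries $U$ on $\fh^{\otimes\partial i}$ which commute with $\Gamma$.
This is the channel of one random symmetric gate.
It is an orthogonal projection for the trace inner product.
For $w=i_1\cdots i_k$ put $\cT_w=\cT_{i_1}\cdots\cT_{i_k}$, which depends only on the shape of $w$.

\begin{theorem}\label{thm:circuit}
Consider the model \eqref{eq:model} on any finite graph.
Fix $\beta$ and $t$, and let $W=e^{-(\beta/2+\mathrm{i}t)H}$.
For all operators $a,b$ on the spins,
\begin{equation}\label{eq:circuit}
\lim_{N\to\infty}\tr(W^\dagger aWb)=Z\sum_wp_t(w)\tr\big(a\,\cT_w(b)\big),
\end{equation}
in probability and in mean.
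\end{theorem}

\begin{proof}
We begin with Gaussian interactions.
Let $Y^i$ have the block form \eqref{eq:model}, with independent GUE blocks of limiting spectrum $[-2,2]$.
In each sector, take a Hilbert-Schmidt orthonormal basis of the Hermitian $d_\alpha\times d_\alpha$ matrices, divide it by $\sqrt{d_\alpha}$, and tensor it with $\mathbb{I}_{V_\alpha}$.
Call the resulting spin operators $e^i_r$.
Then
\begin{equation}
\sum_re^i_r\,a\,e^i_r=\cT_i(a),\qquad Y^i=\sum_re^i_r\otimes g^i_r ,
\end{equation}
where the $g^i_r$ are independent normalized GUE matrices on the qudits in $\partial i$.

The joint trace moments of the $g^i_r$ converge in probability to those of heap free semicircular variables, the color $(i,r)$ having support $\partial i$ \cite{ML,CC}.
These are the moments of $l_{ir}+l_{ir}^\dagger$ in the empty heap $\Omega$, where $l_{ir}$ drops a piece of color $(i,r)$ \cite{BS}.
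So $Y^i$ may be replaced by $L_i+L_i^\dagger$, where
\[
L_i=\sum_re^i_r\otimes l_{ir}
\]
is an operator-valued creation operator of the kind introduced in Ref.~\cite{Shl}.

The operator $L_i^\dagger$ annihilates $v\otimes\Omega$ for every spin vector $v$.
If $i\not\sim j$, then $L_i$ commutes with $L_j$ and $L_j^\dagger$.
If $i\sim j$, then
\begin{equation}\label{eq:LaL}
L_i^\dagger\,a\,L_j=\delta_{ij}\cT_i(a),\qquad\text{and in particular}\qquad L_i^\dagger L_j=\delta_{ij}.
\end{equation}
The $L_i$ therefore obey the same normal ordering rules as the operators $l_i$ which drop pieces with no label $r$.
Let $s_i=l_i+l_i^\dagger$.
For any noncommutative polynomial $Q$ we obtain
\[
Q(L+L^\dagger)\,v\otimes\Omega=\sum_w\langle w|Q(s)\rangle\,L_w\,v\otimes\Omega,\qquad L_w=L_{i_1}\cdots L_{i_k}.
\]
Terms with different $w$ are supported on disjoint sets of labeled heaps, and $a$ does not act on heaps.
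Hence all cross terms vanish.
By Eq.~\eqref{eq:LaL}, $L_w^\dagger aL_w=\cT_{i_k}\cdots\cT_{i_1}(a)$, so
\begin{equation}\label{eq:gauss}
\tr\big(Q(Y)^\dagger aQ(Y)b\big)\longrightarrow\sum_w|\langle w|Q(s)\rangle|^2\tr\big(a\,\cT_w(b)\big).
\end{equation}

For general spectra, let $\gamma_i$ be the nondecreasing function which carries the semicircle law to $\mu_i$.
Couple $O^i$ with $Y^i$ by giving corresponding blocks the same eigenvectors, in order of increasing eigenvalue.
Choose a polynomial $q_i$ within $\epsilon$ of $\gamma_i$ in $L^2$ of the semicircle law, with $|q_i|\le2$ on $[-3,3]$.
With probability tending to one, $\|q_i(Y^i)\|_\infty\le2$ and $\tr(O^i-q_i(Y^i))^2\le4\epsilon^2$.
On sets of Hermitian operators with bounded operator norm, the exponential is a uniform limit of polynomials and is Lipschitz in the $L^2$ norm.
Letting $\epsilon\to0$ therefore extends Eq.~\eqref{eq:gauss} to $W$, with $Q(s)$ replaced by $\exp[-(\beta/2+\mathrm{i}t)\sum_i\gamma_i(s_i)]$.

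Finally, we may take $X_i=\gamma_i(s_i)$.
The right side of Eq.~\eqref{eq:gauss} depends only on the total weight of each shape.
A product of centered functions of the $X_i$ is a product of centered functions of the $s_i$ with the same shape, so these weights are the same in both bases.
This gives convergence in probability.
The traces are bounded, so they also converge in mean.
\end{proof}

\subsection{The charge sector}

Write $\sigma(f)=\sum_xf(x)\sigma_x$.
Permutations of the spins in $\partial i$ commute with $\Gamma$, so $\cT_i(\sigma_x)$ is the same for all $x\in\partial i$.
Also $\cT_i$ fixes $\sum_{x\in\partial i}\sigma_x$.
Hence $\cT_i\sigma(f)=\sigma(\Pi_if)$, and Theorem~\ref{thm:circuit} gives
\begin{equation}\label{eq:PPi}
P_t=\EE_t\,\Pi_w,\qquad\Pi_w=\Pi_{i_1}\cdots\Pi_{i_k}.
\end{equation}
Thus $P_t$ is a doubly stochastic matrix which does not depend on $\Gamma$ or $\fh$.
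For example, for a single bond at $\beta=0$, it multiplies the charge difference by $p_t(\emptyset)=|\int e^{\mathrm{i}tu}d\mu(u)|^2$.

The same matrix applies far from equilibrium.
Let $\varrho$ be any spin state with mean charges $f$.
Taking $b=\varrho$ in Theorem~\ref{thm:circuit} shows that the state proportional to $e^{-\beta H/2}\varrho\,e^{-\beta H/2}$ has mean charges $P_tf$ at time $t$.

Since $H$ is a real matrix in the heap basis, $p_{-t}=p_t$.
Taking adjoints in $\cM$ reverses both $t$ and the heap, so $p_t$ is also invariant under turning heaps upside down.
Therefore $P_t$ is symmetric.

From now on we fix $f\in\ell^2(\Lambda)$ and put
\[
\Phi(t)=\langle f,(1-P_t)f\rangle,\qquad\bPhi(T)=\langle f,(1-\bP_T)f\rangle .
\]
Expanding Eq.~\eqref{eq:P} in energy eigenstates shows that $\langle f,P_tf\rangle=\int\cos(\omega t)\,d\nu_f(\omega)$ for an even positive measure $\nu_f$.
Consequently
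\begin{equation}\label{eq:spec}
\Phi(t)=\Phi(0)+\int(1-\cos\omega t)\,d\nu_f,\qquad
\bPhi(T)=\Phi(0)+\int\frac{\omega^2T^2}{1+\omega^2T^2}\,d\nu_f .
\end{equation}
In particular $0\le\bP_T\le1$ and $0\le\Phi(0)\le\bPhi(T)$.

Each heap produces a profile $\varphi_w=\Pi_wf$.
We attach to it
\[
m_i(w)=\|(1-\Pi_i)\varphi_w\|,\qquad K(w)=\|f\|^2-\|\varphi_w\|^2,\qquad A(w)=\re\langle f,f-\varphi_w\rangle .
\]
Here $m_i$ is the gradient across interaction $i$, and $K$ is the total dissipation.
They satisfy
\begin{equation}\label{eq:AK}
K(iw)=K(w)+m_i(w)^2,\qquad K(w)+\|f-\varphi_w\|^2=2A(w),\qquad\EE_tA=\Phi(t).
\end{equation}

\section{Counting bricks and the upper bound}
\label{sec:upper}

\subsection{Marked heaps}

Fix a color $i$.
Let $\cB_i\subset\cM$ be generated by the $X_j$ with $j\not\sim i$, and let $\cC_i$ be the trace preserving conditional expectation onto $\cB_i$.
It deletes the heaps which contain a color $j\sim i$.

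We regard bounded functions on heaps as diagonal operators.
Such a function $F$ is \emph{$i$-local} if $F(jw)=F(w)$ for all $j\not\sim i$.
It then commutes with $\cB_i$, by Eq.~\eqref{eq:jacobi}.
Moreover, $F(w)$ depends only on the pieces which would lie below a new piece of color $i$.
Indeed, the other pieces have colors $j\not\sim i$ and can be lifted off the top one at a time.
The gradient $m_i$ is $i$-local, since $(1-\Pi_i)\Pi_j=1-\Pi_i$ for $j\not\sim i$.

Now adjoin a color $i'$ with $\partial i'=\partial i$.
Let its variable $s$ be semicircular with unit variance, so that $\|s\|_\infty=2$.
A \emph{marked heap} has exactly one piece of color $i'$, the mark.
Marked heaps span a space $\cF'$ which is invariant under $\cM$, and $s|w\rangle=|i'w\rangle$ for $|w\rangle\in\cF$.
If we recolor the mark as $i$, we obtain a shape with one distinguished brick.
We call this pair the \emph{origin} of the marked heap.

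\begin{lemma}\label{lem:mark}
(a) For $y\in\cM$ and $\zeta\in\cF$, we have $\|ys\zeta\|^2=\langle\zeta,\cC_i(y^\dagger y)\zeta\rangle$.

(b) Let $F$ be $i$-local, and let $F'$ evaluate $F$ on the part of a marked heap below its mark.
Then $F'$ commutes with $\cM$ on $\cF'$, and $F's\zeta=sF\zeta$ for $\zeta\in\cF$.
\end{lemma}

\begin{proof}
(a) Let $y_w\in\cM$ be the basis element of a heap $w$.
If $y_w\in\cB_i$, then $sy_ws=y_ws^2$, whose conditional expectation onto $\cM$ is $y_w$.
Otherwise $sy_ws=|i'wi'\rangle$, which is orthogonal to $\cF$.
By linearity and continuity, the conditional expectation of $sy^\dagger ys$ onto $\cM$ is $\cC_i(y^\dagger y)$.

(b) A top piece is not below the mark, so adding or removing one does not change $F'$.
The second claim is the property of $i$-local functions noted above.
\end{proof}

\subsection{Transport is at most diffusive}

\begin{theorem}\label{thm:upper}
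For the model \eqref{eq:model} on any finite graph, and all $t,\beta\ge0$,
\begin{equation}\label{eq:upper}
0\le1-P_t\le(2t+4\beta^2)\,\Delta .
\end{equation}
\end{theorem}

\begin{proof}
Let $n_i(w)$ be the number of bricks of color $i$.
We first show that
\begin{equation}\label{eq:union}
A(w)\le2S(w),\qquad S(w)=\sum_in_i(w)\|(1-\Pi_i)f\|^2 ,
\end{equation}
which is a form of the quantum union bound \cite{Gao}.
List the bricks from the bottom, with colors $j_1,j_2,\dots$, and put $f_0=f$ and $f_k=\Pi_{j_k}f_{k-1}$.
Telescoping and Cauchy-Schwarz give
\[
A=\sum_k\re\big\langle(1-\Pi_{j_k})f,(1-\Pi_{j_k})f_{k-1}\big\rangle\le\sqrt{SK}.
\]
Since $K\le2A$, Eq.~\eqref{eq:union} follows.

It remains to show that $\EE_tn_i\le t+2\beta^2$.
By Eq.~\eqref{eq:jacobi}, the only matrix elements of $H$ which change $n_i$ connect $w$ with $iw$, where $w$ has no top piece of color $i$.
Hence $\|[H,n_i]\|_\infty\le1$, and $\EE_tn_i\le\EE_0n_i+t$.

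To bound $\EE_0n_i$, consider the derivation on polynomials given by $\delta X_j=\delta_{ij}[s,X_i]$.
It places a mark just above or just below one brick of color $i$, with opposite signs.
The marked heaps so obtained are all distinct, so $\|\delta\zeta\|^2=2\langle\zeta,n_i\zeta\rangle$.
Apply this to the Taylor polynomials of $\xi$ and use Fatou's lemma:
\[
2\,\EE_0n_i\le\frac1Z\Big\|\int_0^{\beta/2}e^{-uH}[s,X_i]\,e^{-(\beta/2-u)H}du\Big\|^2 .
\]
By H\"older's inequality for $\tau$, the integrand has norm at most $\|[s,X_i]\|_\infty Z^{1/2}\le4Z^{1/2}$.
Thus $\EE_0n_i\le2\beta^2$.
\end{proof}

\section{Dissipation and the lower bound}
\label{sec:lower}

A heap with many bricks may still transport little charge, because the gradient can collect where bricks are scarce.
The same difficulty arises for random walks among degenerate time-dependent conductances \cite{BR}.
Here, in addition, the bricks carry no time labels.
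We therefore work with amplitudes, under two assumptions.
\begin{itemize}
\item (bounded degree) Each interaction acts on at most $\kappa$ sites and overlaps at most $\kappa$ interactions, itself included.
\item (regular spectra) $\big|\int(u-z)^{-1}d\mu_i(u)\big|\le B$ for all $i$ and all nonreal $z$.
\end{itemize}
The first implies that each site lies in at most $\kappa$ supports, so $\Delta\le\kappa$.
The second implies that $\mu_i$ has a density bounded by $B/\pi$.
It holds for some $B$ whenever the densities are uniformly H\"older continuous on $\mathbb{R}$, and in particular for semicircles of any fixed nonzero widths.

\begin{theorem}\label{thm:lower}
Consider the model \eqref{eq:model} with bounded degree and regular spectra.
There is a constant $C_0$, depending only on $\kappa$ and $B$, such that the following holds with $C=C_0e^{C_0\beta}$.
For all $\beta\ge0$ and $T\ge C$,
\begin{equation}\label{eq:smooth}
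\bP_T\,\Delta\,\bP_T\le\frac CT\,(1-\bP_T),
\end{equation}
and the two-sided bound \eqref{eq:main} holds.
\end{theorem}

The proof has three steps.
We first replace the gradient $m_i$ by a larger function which changes in a controlled way under $H$.
We then show that the dissipation bounds the square of this function, weighted by an operator-valued local density of states $\rho_i$.
Finally we remove the weight.
The last step works because the same operator $\rho_i$ also governs the probability of the local state, so that slow states are rare.

\subsection{A gradient with memory}

Dropping a piece of color $j$ erases $m_j$, but $H$ can remove that piece again.
We therefore keep a fading record of erased gradients.
Let $\theta=e^{-B}/4$.
Define $h(w)\in[0,\infty)^\Lambda$ recursively by $h(\emptyset)=0$ and
\begin{equation}
F_j(w)=m_j(w)+\|h(w)\|_{\partial j},\qquad
h(jw)_x=\begin{cases}\theta F_j(w)/\sqrt{|\partial j|},&x\in\partial j,\\ h(w)_x,&x\notin\partial j.\end{cases}
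\end{equation}
Here $\|\cdot\|_{\partial j}$ is the $\ell^2$ norm over $\partial j$.
Updates with disjoint supports commute, so $h$ is well defined on heaps.
The function $F_i$ is unchanged by dropping a color $j\not\sim i$, and
\begin{equation}\label{eq:fade}
F_i(i^aw)=\theta^aF_i(w).
\end{equation}
Let $K_i(w)=\sum_pF_i(w_{<p})^2$, where the sum runs over the pieces $p$ of color $i$.

\begin{lemma}\label{lem:memory}
For every heap,
\begin{equation}\label{eq:sums}
\sum_iK_i\le8A,\qquad\sum_iF_i^2\le4\cE(f)+8\kappa A .
\end{equation}
In particular $K_i$ is bounded and $F_i$ is a bounded $i$-local function.
Moreover, for $j\sim i$ and $\zeta\in\cF$,
\begin{equation}\label{eq:hop}
\|F_i^{1/2}X_j\zeta\|^2\le C_1\langle\zeta,(F_i+F_j)\zeta\rangle,\qquad C_1=3(3+\sqrt\kappa/\theta).
\end{equation}
\end{lemma}

\begin{proof}
We have $\|h\|_{\partial j}^2\ge F_j^2/2-m_j^2$ and $\theta\le1/2$.
Hence
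\[
\|h(jw)\|^2-\|h(w)\|^2=\theta^2F_j(w)^2-\|h(w)\|_{\partial j}^2\le m_j(w)^2-\tfrac14F_j(w)^2 .
\]
Summing over the pieces as they are dropped gives $\|h\|^2+\frac14\sum_iK_i\le K\le2A$.
This proves the first inequality in \eqref{eq:sums}.
For the second, combine Eq.~\eqref{eq:AK} with
\[
\sum_iF_i^2\le2\cE(\varphi_w)+2\kappa\|h\|^2\le4\cE(f)+4\kappa\|f-\varphi_w\|^2+2\kappa K .
\]

Now let $j\sim i$.
Since $|m_i(jw)-m_i(w)|\le\|\varphi_{jw}-\varphi_w\|=m_j(w)$, we have
\[
F_i(jw)\le F_i(w)+2F_j(w),\qquad F_i(w)\le F_i(jw)+F_j(w).
\]
The two supports share a site, so $F_i(jw)\ge\theta F_j(w)/\sqrt\kappa$.
Therefore $F_i(w)\le(1+\sqrt\kappa/\theta)F_i(jw)$.
Each row of $X_j$ has at most three nonzero entries, each of modulus at most one.
Thus
\[
\|F_i^{1/2}X_j\zeta\|^2\le3\sum_w|\langle w|\zeta\rangle|^2\big[F_i(w)+F_i(jw)+F_i(j^{-1}w)\big].
\]
Here $j^{-1}w$ is $w$ with its top piece of color $j$ removed, and that term is absent if there is no such piece.
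Inserting the two comparisons gives Eq.~\eqref{eq:hop}.
\end{proof}

\subsection{A golden rule at finite coupling}

Put $\eta=1/(2T)$, and assume $\eta\le1$.
For $E\in\mathbb{R}$ let
\[
z=E+\mathrm{i}\eta,\qquad G=(H-z)^{-1},\qquad\psi=G\xi,\qquad\rho_i=\eta\,\cC_i(G^\dagger G)\in\cB_i .
\]
For vectors which depend on $E$, define
\[
\tn{\zeta}^2=\frac\eta\pi\int\|\zeta\|^2\,dE .
\]
If $\zeta$ does not depend on $E$, then $\tn{G\zeta}=\|\zeta\|$.
Write $\bE=T^{-1}\int_0^\infty e^{-t/T}\EE_t\,dt$.
Since $G=\mathrm{i}\int_0^\infty e^{-\mathrm{i}t(H-z)}dt$, Plancherel's theorem gives
\begin{equation}\label{eq:planch}
\bE F=\tn{F^{1/2}\psi}^2
\end{equation}
for every bounded function $F\ge0$ on heaps.

\begin{lemma}\label{lem:golden}
There is a constant $C_2$, depending only on $B$, such that
\begin{equation}\label{eq:golden}
\tn{\rho_i^{1/2}F_i\psi}^2\le2C_2\,\eta\,\big(\bE K_i+\EE_0K_i\big).
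\end{equation}
\end{lemma}

\begin{proof}
Let $D$ be the derivation on polynomials with $DX_j=\delta_{ij}s$.
This is the heap version of Voiculescu's difference quotient \cite{Voi}.
We drop the index $i$ from $\mu_i$ and $\pi^i_a$.
On a polynomial $q$ in $X_i$,
\begin{equation}\label{eq:Da}
D\,q(X_i)=\sum_{a\ge0}(D_aq)(X_i)\,s\,\pi_a(X_i),\qquad
(D_aq)(u)=\int\frac{q(u)-q(v)}{u-v}\,\pi_a(v)\,d\mu(v).
\end{equation}

We first bound $D_a$ on $L^2(\mu)$.
In $D_0$, replace $u-v$ by $u-v+\mathrm{i}\epsilon$ and separate the two terms of the numerator.
The first term has norm at most $B\|q\|$, by regularity.
Convolution with $(u+\mathrm{i}\epsilon)^{-1}$ has norm at most $2\pi$ on $L^2(\mathbb{R})$, and the density is at most $B/\pi$.
So the second term has norm at most $2B\|q\|$.
Letting $\epsilon\to0$ gives $\|D_0\|_\infty\le3B$.

The monic orthogonal polynomial of degree $a$ has all its zeros in $[-1,1]$.
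On that interval it is at most $2^a$ in modulus, and its derivative is at most $a2^a$.
The density bound gives $\int\log|u-v|\,d\mu(u)\ge-B$ for all real $v$.
By Jensen's inequality, the $L^2(\mu)$ norm of this polynomial is therefore at least $e^{-aB}$.
Hence $|\pi_a|\le(2e^B)^a$ and $|\pi_a'|\le a(2e^B)^a$ on $[-1,1]$.
The product rule $D_aq=D_0(q\pi_a)-qD_0\pi_a$ now gives $\|D_a\|_\infty\le(3B+a)(2e^B)^a$, so
\begin{equation}\label{eq:C2}
\sum_{a\ge0}\theta^{2a}\|D_a\|_\infty^2\le\sum_{a\ge0}(3B+a)^24^{-a}=:C_2 .
\end{equation}

Next let $\zeta$ be any polynomial in the $X_j$.
Decompose it by shape, and let $D$ act on each brick of color $i$ in turn.
The resulting vectors are supported on marked heaps with different origins.
They are therefore orthogonal, and remain so after multiplication by $F_i'$.

Consider one shape and one brick of color $i$, and let $p$ be the lowest piece of the brick.
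The span of the heaps of this shape is a tensor product over its bricks.
The operator $D_a$ acts on the factor of the chosen brick, while $F_i(w_{<p})$ acts diagonally on the other factors.
The terms of Eq.~\eqref{eq:Da} with different $a$ are orthogonal.
On the term $a$ we have $F_i'=\theta^aF_i(w_{<p})$, by Eq.~\eqref{eq:fade}.
Using Eq.~\eqref{eq:C2} and summing over shapes and bricks, we find
\begin{equation}\label{eq:FD}
\|F_i'D\zeta\|^2\le C_2\langle\zeta,K_i\zeta\rangle .
\end{equation}

The vectors $\xi$ and $\psi$ have the form $q(H)$, with $q$ analytic near an interval containing the spectrum.
For such vectors set $Dq(H)=\frac{d}{d\epsilon}q(H+\epsilon s)|_{\epsilon=0}$.
Polynomials converging uniformly to $q$ near this interval make both $q(H)$ and $Dq(H)$ converge in norm, by Cauchy's formula.
Since $F_i'$ and $K_i$ are bounded, Eq.~\eqref{eq:FD} holds for $\xi$ and $\psi$.

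Finally, $DG=-GsG$, so $Gs\psi=GD\xi-D\psi$.
Multiply by $F_i'$ and use Lemma~\ref{lem:mark}(b):
\[
Gs\,F_i\psi=G\,F_i'D\xi-F_i'D\psi .
\]
By Lemma~\ref{lem:mark}(a), the norm $\tn{\cdot}$ of the left side is $\eta^{-1/2}\tn{\rho_i^{1/2}F_i\psi}$.
By Eqs.~\eqref{eq:planch} and \eqref{eq:FD}, the two terms on the right have squared norms at most $C_2\EE_0K_i$ and $C_2\bE K_i$.
\end{proof}

\subsection{Removing the density of states}

We can now prove Theorem~\ref{thm:lower}.
Let $a_i=\bE F_i$.
Our aim is to bound $\sum_ia_i^2$.

Split the Hamiltonian as $H=H_i+V_i$, where
\[
H_i=\sum_{j\not\sim i}X_j\in\cB_i,\qquad V_i=\sum_{j\sim i}X_j .
\]
Let $R=3\kappa\sqrt{C_1}$, and let $\chi\in\cB_i$ be the spectral projection of $H_i$ onto $[E-R,E+R]$.
Since $\chi$ commutes with $F_i$,
\[
a_i=a_i^{\rm off}+a_i^{\rm on},\qquad a_i^{\rm off}=\tn{F_i^{1/2}(1-\chi)\psi}^2,\qquad a_i^{\rm on}=\tn{F_i^{1/2}\chi\psi}^2 .
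\]

\emph{Off resonance.}
The equation $(H_i-z)\psi=\xi-V_i\psi$ and the $i$-locality of $F_i$ give
\[
F_i^{1/2}(1-\chi)\psi=(1-\chi)(H_i-z)^{-1}\big(F_i^{1/2}\xi-F_i^{1/2}V_i\psi\big).
\]
The operator $(1-\chi)(H_i-z)^{-1}$ has norm at most $1/R$.
The integral of its squared modulus over $E$ is at most $2/R$.
Using Eq.~\eqref{eq:hop} and $R\ge2$, we obtain
\begin{equation}\label{eq:off}
a_i^{\rm off}\le\eta\,\EE_0F_i+\frac{2\kappa C_1}{R^2}\sum_{j\sim i}(a_i+a_j).
\end{equation}
As a vector indexed by $i$, the last term has $\ell^2$ norm at most $4\kappa^2C_1R^{-2}\|a\|=\frac49\|a\|$.

\emph{On resonance.}
If $\rho_i$ commuted with $\chi$, we could insert $\rho_i^{1/2}\rho_i^{-1/2}$ and apply Cauchy-Schwarz.
In general it does not.
We use instead the symmetric logarithmic derivative of quantum estimation theory \cite{BC}.
Put
\[
r=\rho_i+\eta,\qquad\ell=\int_0^\infty e^{-ur}\chi\,e^{-ur}\,du,\qquad\text{so that}\qquad r\ell+\ell r=\chi .
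\]
Both $r$ and $\ell$ are Hermitian elements of $\cB_i$, so they commute with $F_i$.
Hence $\langle\psi,F_i\chi\psi\rangle=2\re\langle r^{1/2}F_i\psi,r^{1/2}\ell\psi\rangle$, and
\begin{equation}\label{eq:on}
a_i^{\rm on}\le2\,\tn{r^{1/2}F_i\psi}\;\tn{r^{1/2}\ell\psi}.
\end{equation}

To bound the second factor we need
\begin{equation}\label{eq:ell}
\|r^{1/2}\ell\|_\infty\le\frac1{2\sqrt\eta},\qquad\tau(\ell r\ell r)\le\frac14\tau(\chi).
\end{equation}
The first inequality follows from Cauchy-Schwarz in the integral defining $\ell$, because $\int_0^\infty re^{-2ur}du=1/2$ and $\int_0^\infty e^{-2ur}du\le1/(2\eta)$.
For the second, $\tau(\chi)=\tau(\chi^2)=2\tau(\ell r\ell r)+2\tau(r^2\ell^2)$, and $\tau(\ell r\ell r)\le\tau(r^2\ell^2)$.

Write $\psi=\psi_1+\psi_2$, where $\psi_1$ is the spectral component with $|H-E|\le1$.
Then $\tn{\psi_2}^2\le2\eta/\pi$, so $\tn{r^{1/2}\ell\psi_2}\le1/2$.
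As an element of $\cM$, the other component satisfies $\psi_1\psi_1^\dagger\le Z^{-1}e^{\beta(1-E)}G^\dagger G$.
Since $\ell r\ell$ is a positive element of $\cB_i$,
\[
\|r^{1/2}\ell\psi_1\|^2=\tau(\ell r\ell\,\psi_1\psi_1^\dagger)\le\frac{e^{\beta(1-E)}}{\eta Z}\,\tau(\ell r\ell\rho_i)\le\frac{e^{\beta(1-E)}}{4\eta Z}\,\tau(\chi).
\]
The density of states has now cancelled.
Because $\|V_i\|_\infty\le\kappa$, the remaining integral obeys
\[
\int e^{-\beta E}\tau(\chi)\,dE\le2Re^{\beta R}\,\tau(e^{-\beta H_i})\le2Re^{\beta(R+\kappa)}Z .
\]
We conclude that
\begin{equation}\label{eq:test}
\tn{r^{1/2}\ell\psi}\le\frac12+\Big(\frac R{2\pi}\Big)^{1/2}e^{\beta(R+\kappa+1)/2},
\end{equation}
uniformly in $\eta$ and in the size of the system.

\emph{Summing over interactions.}
Write $\bPhi=\bPhi(T)$, and recall that $\bE A=\bPhi$ and $\EE_0A\le\bPhi$.
Lemmas~\ref{lem:memory} and \ref{lem:golden} bound the first factor of Eq.~\eqref{eq:on}:
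\[
\sum_i\tn{r^{1/2}F_i\psi}^2=\sum_i\Big(\tn{\rho_i^{1/2}F_i\psi}^2+\eta\,\bE F_i^2\Big)\le\eta\big(32C_2\bPhi+4\cE(f)+8\kappa\bPhi\big).
\]
Likewise $\sum_i(\eta\,\EE_0F_i)^2\le\eta^2(4\cE(f)+8\kappa\bPhi)$.
Insert these bounds and Eq.~\eqref{eq:test} into Eqs.~\eqref{eq:off} and \eqref{eq:on}, and absorb the term $\frac49\|a\|$.
The result is
\begin{equation}\label{eq:asum}
\sum_ia_i^2\le C_3\,\eta\,\big(\bPhi+\cE(f)\big),
\end{equation}
where $C_3$ is $e^{\beta(R+\kappa+1)}$ times a constant depending only on $\kappa$ and $B$.

By Eq.~\eqref{eq:PPi}, $\|(1-\Pi_i)\bP_Tf\|\le\bE m_i\le a_i$.
Hence $\cE(\bP_Tf)\le\sum_ia_i^2$.
Since $0\le\bP_T\le1$, we also have
\[
\|f-\bP_Tf\|^2\le\bPhi,\qquad\cE(f)\le2\cE(\bP_Tf)+2\kappa\bPhi .
\]
When $C_3\eta\le1/4$, Eq.~\eqref{eq:asum} therefore gives $\cE(\bP_Tf)\le2C_3(1+2\kappa)\eta\,\bPhi$.
As $f$ is arbitrary, this is Eq.~\eqref{eq:smooth}.

To obtain Eq.~\eqref{eq:main}, use
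\[
\Big\langle f,\frac{T\Delta}{1+T\Delta}f\Big\rangle=\min_g\big\{\|f-g\|^2+T\cE(g)\big\}.
\]
The choice $g=\bP_Tf$ gives the lower bound, after enlarging $C_0$.
For the upper bound we may assume $C\ge\beta^2$, so that $1-\bP_T\le6T\Delta$ by Theorem~\ref{thm:upper}.
Since also $0\le1-\bP_T\le1$, every $g$ satisfies $\bPhi\le2\|f-g\|^2+12T\cE(g)$.
This completes the proof of Theorem~\ref{thm:lower}. \qed

Some assumption on the spectra is necessary.
For a single bond at $\beta=0$, the time average of $|\int e^{\mathrm{i}tu}d\mu|^2$ does not tend to zero if $\mu$ has an atom, and Eq.~\eqref{eq:smooth} then fails.

\section{Diffusion on lattices}
\label{sec:lattice}

We now remove the time average and apply the bounds to lattices.
On the torus $(\mathbb{Z}/L\mathbb{Z})^d$ with $L\ge3$, let $|x-y|$ be the periodic distance.
The mean square displacement of charge is
\[
M(t)=L^{-d}\sum_{x,y}|x-y|^2P_t(x,y).
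\]

\begin{theorem}\label{thm:msd}
Consider the model \eqref{eq:model} with bounded degree and regular spectra, at any $0\le\beta<\infty$.
Let $C$ be as in Theorem~\ref{thm:lower}.

(a) There is $c>0$, depending only on $\kappa$, $B$ and $\beta$, with the following property.
If $\Delta f=\lambda f$ with $\lambda>0$ and $\|f\|=1$, then
\begin{align}
c\lambda t\le1-\langle f,P_tf\rangle&\le6\lambda t&&\text{for }C\le t\le c/\lambda,\label{eq:mode}\\
0\le\langle f,\bP_Tf\rangle&\le\sqrt{C/(\lambda T)}&&\text{for }T\ge C.\label{eq:relax}
\end{align}

(b) Take the torus with one interaction on each nearest neighbor bond and at most one on each single site.
There are $c',C'>0$, depending only on $d$, $B$ and $\beta$, such that
\begin{equation}\label{eq:msd}
c't\le M(t)\le C't\qquad\text{for }C\le t\le c'L^2 .
\end{equation}
\end{theorem}

\begin{proof}
(a) The upper bound in \eqref{eq:mode} is Theorem~\ref{thm:upper}.
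Equation~\eqref{eq:relax} follows from Eq.~\eqref{eq:smooth}, because $\sqrt\lambda\,\langle f,\bP_Tf\rangle\le\|\Delta^{1/2}\bP_Tf\|$.

For the lower bound, let $k\ge1$.
Treating $|u|\le1$ and $|u|>1$ separately shows that
\[
\frac{k^2u^2}{1+k^2u^2}\le3k^2(1-\cos u)+\frac{2u^2}{1+u^2}.
\]
With $u=\omega t$, Eq.~\eqref{eq:spec} gives $\bPhi(kt)\le3k^2\Phi(t)+2\bPhi(t)$.
Take $k=26C$ and suppose $k\lambda t\le1$.
Then $\bPhi(kt)\ge13\lambda t$ by Eq.~\eqref{eq:main}, while $\bPhi(t)\le6\lambda t$ by Theorem~\ref{thm:upper}.
Hence $\Phi(t)\ge\lambda t/(3k^2)$.

(b) For each direction $j$, the plane wave $f(x)=L^{-d/2}e^{2\pi\mathrm{i}x_j/L}$ has eigenvalue $\lambda=1-\cos(2\pi/L)$.
Since $P_t$ is symmetric and stochastic,
\[
1-\langle f,P_tf\rangle=L^{-d}\sum_{x,y}P_t(x,y)\Big(1-\cos\frac{2\pi(x_j-y_j)}L\Big).
\]
For $|u|\le L/2$ we have $8u^2/L^2\le1-\cos(2\pi u/L)\le2\pi^2u^2/L^2$.
The entries of $P_t$ are nonnegative, so summing \eqref{eq:mode} over $j$ gives \eqref{eq:msd}.
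\end{proof}

Part (a) says that a slow mode relaxes on the time scale $1/\lambda$, on any graph of bounded degree.
In part (b) we may let $L\to\infty$ and then $t\to\infty$.
The running diffusion constant $M(t)/(2dt)$ then stays between two positive constants.
This excludes ballistic transport, superdiffusion, subdiffusion and localization of the charge.
It does so in every dimension, and for $SU(2)$ as well as $U(1)$.

The symmetric placement of the Boltzmann factors in Eq.~\eqref{eq:P} is not essential.
Let $\mathcal{V}(t)$ be the large-$N$ Gibbs average of $|\sigma(f)(t)-\sigma(f)|^2$.
Expanding in eigenstates gives
\[
\mathcal{V}(t)=2\int(1-\cos\omega t)\cosh(\beta\omega/2)\,d\nu_f .
\]
The same expansion shows that $2\int\omega\sinh(\beta\omega/2)\,d\nu_f$ is the Gibbs average of $[\sigma(f)^\dagger,[H,\sigma(f)]]$.
In the term $O^i$ of this double commutator we may replace $f$ by $(1-\Pi_i)f$.
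The double commutator therefore has norm at most $4\kappa\|\sigma\|_\infty^2\cE(f)$.
Using $1\le\cosh u\le1+u\sinh u$ and Theorem~\ref{thm:upper} at $t=0$, we find
\[
-8\beta^2\cE(f)\le\mathcal{V}(t)-2\Phi(t)\le4\beta\kappa\|\sigma\|_\infty^2\,\cE(f).
\]
The difference does not grow with time, so the ordinary thermal correlator obeys diffusive bounds of the same form.

\section{Discussion and open questions}

At large $N$, the static Hamiltonian \eqref{eq:model} acts on its spins as a mixture of random circuits.
Energy conservation and temperature enter only through the law of the circuit's layout.
Two properties of that law suffice for diffusive bounds.
Bricks are laid at a bounded mean rate, and, for regular spectra, the local states in which they are laid slowly are correspondingly improbable.
Neither property requires weak coupling or any knowledge of the equilibrium phase.

Several questions remain.
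\begin{enumerate}
\item Does $M(t)/t$ converge in infinite volume, and does $P_t$ have a Gaussian scaling limit?
By Eq.~\eqref{eq:PPi}, this is a homogenization problem for a random walk in the heap \eqref{eq:law}.
\item Can the method be adapted to the energy?
The terms $O^i$ act on the heap itself, so their correlators are not diagonal in $w$, and Theorem~\ref{thm:circuit} does not apply to them.
\item What happens when the spectra depend on the symmetry sector?
The charges then act back on the heap, and charge transport couples to heat transport.
\item Is the lower bound on $M(t)$ true on large lattices for spectra with atoms, such as the projectors of Ref.~\cite{ML} or the $\pm1$ spectra of Ref.~\cite{Pollock}?
Theorem~\ref{thm:upper} already gives the upper bound.
\item We have taken $N\to\infty$ before the volume and the time.
For how long do the bounds persist at finite $N$?
\end{enumerate}

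\begin{thebibliography}{99}
\bibitem{ML} S.~C. Morampudi and C.~R. Laumann, \emph{Many-body systems with random spatially local interactions}, arXiv:1808.08674.
\bibitem{KVH} V. Khemani, A. Vishwanath and D.~A. Huse, Phys. Rev. X \textbf{8}, 031057 (2018).
\bibitem{RPK} T. Rakovszky, F. Pollmann and C.~W. von Keyserlingk, Phys. Rev. X \textbf{8}, 031058 (2018).
\bibitem{FCDC} A.~J. Friedman, A. Chan, A. De Luca and J.~T. Chalker, Phys. Rev. Lett. \textbf{123}, 210603 (2019).
\bibitem{BML} M. Bellitti, S. Morampudi and C.~R. Laumann, \emph{Hamiltonian dynamics of a sum of interacting random matrices}, arXiv:1908.02263.
\bibitem{Pollock} K. Pollock, J.~D. Kroth, N. Pagliaroli, T. Iadecola and J. Riddell, \emph{Energy dynamics in a class of local random matrix Hamiltonians}, arXiv:2502.05045.
\bibitem{CH} J.~T. Chalker and D. Hahn, \emph{Chaotic many-body quantum dynamics, spectral correlations, and energy diffusion}, arXiv:2510.02198.
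\bibitem{GQS} Y. Gu, X.-L. Qi and D. Stanford, J. High Energy Phys. \textbf{05} (2017) 125.
\bibitem{Davison} R.~A. Davison, W. Fu, A. Georges, Y. Gu, K. Jensen and S. Sachdev, Phys. Rev. B \textbf{95}, 155131 (2017).
\bibitem{Guo} S. Guo, E. Rinaldi, J.~C. Halimeh and B. Swingle, \emph{U(1)-symmetric spin SYK models: ordering, chaos, and transport}, arXiv:2611.15896.
\bibitem{Prosen} T. Prosen, Phys. Rev. E \textbf{89}, 012142 (2014).
\bibitem{Mlot} W. M{\l}otkowski, \emph{$\Lambda$-free probability}, Infin. Dimens. Anal. Quantum Probab. Relat. Top. \textbf{7}, 27 (2004).
\bibitem{SW} R. Speicher and J. Wysocza\'nski, \emph{Mixtures of classical and free independence}, Arch. Math. \textbf{107}, 445 (2016).
\bibitem{CC} I. Charlesworth and B. Collins, \emph{Matrix models for $\varepsilon$-free independence}, Arch. Math. \textbf{116}, 585 (2021).
\bibitem{BS} M. Bo\.zejko and R. Speicher, Math. Ann. \textbf{300}, 97 (1994).
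\bibitem{CF} M. Caspers and P. Fima, \emph{Graph products of operator algebras}, J. Noncommut. Geom. \textbf{11}, 367 (2017).
\bibitem{Viennot} G.~X. Viennot, \emph{Heaps of pieces I}, Lecture Notes in Math. \textbf{1234}, 321 (1986).
\bibitem{Shl} D. Shlyakhtenko, \emph{$A$-valued semicircular systems}, J. Funct. Anal. \textbf{166}, 1 (1999).
\bibitem{Gao} J. Gao, \emph{Quantum union bounds for sequential projective measurements}, Phys. Rev. A \textbf{92}, 052331 (2015).
\bibitem{BR} M. Biskup and P.-F. Rodriguez, J. Funct. Anal. \textbf{274}, 985 (2018).
\bibitem{Voi} D. Voiculescu, Invent. Math. \textbf{132}, 189 (1998).
\bibitem{BC} S.~L. Braunstein and C.~M. Caves, Phys. Rev. Lett. \textbf{72}, 3439 (1994).
\end{thebibliography}

\end{document}
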